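# Model Selection in Gaussian Graphical Models from Missing Data: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The conditional independence graph of a Gaussian vector is given by the support of its inverse covariance matrix. When each sample reveals only some coordinates, certain pairs of variables may never be seen together. The graph must then be inferred from part of the covariance matrix.

Chandrasekaran et al. [CPW12] treated a few permanently hidden variables. Städler and Bühlmann [SB12] proposed a penalized EM algorithm for general missing data, and Kolar and Xing [KX12] analyzed a plug-in estimator for the case in which every pair is observed. Chen [Che11] proposed an $\ell_1$-regularized quadratic program that permits unobserved pairs. His main result (Lemma 1 there) asserts that the program recovers the exact graph under four conditions. Later, Vinci et al. [VDA19] observed that a partial covariance matrix does not determine the graph in general, and Keret et al. [KTS26] described the graphs compatible with given marginal graphs. This leaves the question of whether Chen's conditions remove the ambiguity.

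Our aim was a simpler proof of Chen's result at full strength. **No such proof exists, because the result is false as stated.** We prove two things in its place.

- Theorem 1 gives sparse models with different graphs that satisfy all four conditions and produce identically distributed data. No choice of regularization, and no other estimator, can rescue the claim.
- Theorem 2 gives exact recovery for the same program under corrected hypotheses. Its proof rests on one projection inequality. It needs no dual certificate, separate uniqueness lemma or concentration bound.

The corrected hypotheses are the standard ones for the Lasso [Tro06, ZY06, Wai09], and we claim no novelty for them. The closest earlier results are [Tro06, Lemma 6] and [GB09, Lemmas 6.1–6.2]. The latter uses the same projection together with the optimality conditions. Replacing off-support coefficients by their projection in order to lower the $\ell_1$ norm is an idea from Tropp's analysis of basis pursuit [Tro04]. We apply it to the whole objective.

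## 2 Problem Setup and Notation

Let $\Sigma^*$ be a positive definite $p\times p$ matrix, let $K^*=(\Sigma^*)^{-1}$, and let $S\subseteq[p]\times[p]$ be the support of $K^*$. Fix patterns $o_1,\dots,o_l\subseteq[p]$. Each of $n$ independent draws from $\mathcal N(0,\Sigma^*)$ is revealed on one pattern, chosen independently and uniformly. The set of observed pairs is $\Omega=\bigcup_j o_j\times o_j$.

For an index set $\Gamma$, put $k_\Gamma=|\Gamma|$, and let $\mathcal P_\Gamma$ set the entries outside $\Gamma$ to zero. For symmetric $A$, put $\mathcal O_A X=AXA$. Both operators are self-adjoint for the Frobenius inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{\infty\to\infty}$ is the operator norm induced by the latter. We write $\|\cdot\|_2$ for the spectral norm and $E_{ij}$ for the matrix units.

The observed and hidden parts of the covariance are
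$$\Sigma_o^*=\mathcal P_\Omega\Sigma^*,\qquad H^*=\Sigma^*-\Sigma_o^*.$$
The law of the data depends on $\Sigma^*$ only through $\Sigma_o^*$.

For $(i,j)\in\Omega$, let $(\Sigma_o^n)_{ij}$ be the average of $x_ix_j$ over the samples that reveal both coordinates. All other entries, and empty averages, are zero. The model is held fixed as $n\to\infty$, so the strong law of large numbers gives $\Sigma_o^n\to\Sigma_o^*$ almost surely.

## 3 Approach: Reduction to a Lasso

With $A=\Sigma_o^n$ and $\lambda=\lambda_n$, the program of [Che11] is
$$\text{minimize}\quad \lambda\|K\|_1+\tfrac12\|AKA+H-A\|_F^2\qquad\text{subject to}\quad \operatorname{supp}(H)\subseteq\Omega^c. \tag{CVX}$$
The optimal $H$ cancels the residual on $\Omega^c$. What remains is
$$F(K)=\lambda\|K\|_1+\tfrac12\|\mathcal P_\Omega(AKA-A)\|_F^2.$$
Expanding about $K^*$ gives
$$F(K)=\tfrac12\langle K-K^*,\mathcal G(K-K^*)\rangle+\langle B,K\rangle+\lambda\|K\|_1+\text{const}, \tag{1}$$
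where
$$\mathcal G=\mathcal O_A\mathcal P_\Omega\mathcal O_A\succeq0,\qquad B=\mathcal O_A\mathcal P_\Omega(AK^*A-A).$$

Let $\mathcal G_S$ be the restriction of $\mathcal P_S\mathcal G$ to matrices supported on $S$. When it is invertible, put $\mathcal R=\mathcal G_S^{-1}\mathcal P_S\mathcal G$ and
$$\mu=\frac1{\|\mathcal G_S^{-1}\|_{\infty\to\infty}},\qquad \gamma=\max_{(i,j)\notin S}\|\mathcal RE_{ij}\|_1=\|\mathcal P_{S^c}\mathcal G\mathcal G_S^{-1}\|_{\infty\to\infty},\qquad \eta=\|B\|_\infty. \tag{2}$$
The two expressions for $\gamma$ agree by transposition, and $\gamma=0$ if $S^c$ is empty.

These definitions make sense for any symmetric $A$. We write $\mathcal G^*,\mu^*,\gamma^*,\eta^*$ for their values at $A=\Sigma_o^*$. Since
$$(\Sigma^*-H^*)K^*(\Sigma^*-H^*)=\Sigma_o^*-H^*+H^*K^*H^*$$
and $\mathcal P_\Omega H^*=0$, we have
$$\eta^*=\|\Sigma_o^*\,\mathcal P_\Omega(H^*K^*H^*)\,\Sigma_o^*\|_\infty. \tag{3}$$
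This is a bias, and it does not shrink as $n$ grows.

## 4 Theoretical Guarantee

### 4.1 Main Results

We first record the assertion under study. In it, $A=\Sigma_o^*$, $\Gamma=\Omega^c$, and $X$ ranges over matrices supported on $S$.

**Claim** ([Che11, Lemma 1]). *Assume the following, with $\delta\ge0$ independent of $p$.*

*(C1) The eigenvalues of $\Sigma_o^*$ lie in $[\Lambda_{\min},\Lambda_{\max}]$.*

*(C2a) $\displaystyle\|\mathcal P_S\mathcal O_A\mathcal P_\Gamma\mathcal O_AX\|_F\ge\frac{\sqrt{k_\Gamma k_S}\,\Lambda_{\min}}{(1+\delta)p^2}\|X\|_F$.*

*(C2b) $\displaystyle\|\mathcal P_{S^c}\mathcal O_A\mathcal P_\Omega\mathcal O_AX\|_\infty\le\frac1{3\theta_{\min}}\|X\|_F$.*

*(C3) $|K^*_{ij}|\ge\theta_{\min}$ on $S$.*

*(C4) $\displaystyle\|H^*W^*H^*\|_F\le\max\Big\{\frac1{3\Lambda_{\max}},\frac1{3\Lambda_{\max}(1+\delta)}\Big\}$.*

*Then (CVX) recovers $S$ for large $n$, provided that*
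$$\lambda_n<\frac{\mu_0}{3\theta_{\min}},\qquad\text{where}\quad \mu_0:=\frac{\Lambda_{\min}\sqrt{k_\Omega}}{(1+\delta)p^2}.$$

The text available to us contains apparent misprints, and we have not seen the supplement to which it defers the proof. Our refutation therefore covers all of the following readings.

- Condition (C2a) is printed with $\Gamma=\Omega^c$, whereas the proof outline uses $\Gamma=\Omega$. We treat both.
- The subscripts in (C2b) are garbled, and we restored them from the outline. We verify the bound for every outer coordinate projection.
- The matrix $W^*$ is undefined. We allow both $K^*$ and the limiting noise term $-H^*K^*H^*$.
- The factor $1/(3\theta_{\min})$ might mean $\theta_{\min}/3$, and the maximum might be a minimum. We take $\theta_{\min}=1$ and $\delta=0$, where these readings coincide.
- The matrix $A$ might be $\Sigma_o^n$. We verify (C2a) and (C2b) with strict slack, so they also hold for $\Sigma_o^n$ for all large $n$, almost surely.

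**Theorem 1.** *Fix either reading, $\Gamma=\Omega$ or $\Gamma=\Omega^c$. For infinitely many $p$, there are a collection of patterns and two models with $k_S\le6p$ such that:*

1. *both satisfy (C1)–(C4) with $\delta=0$, $\theta_{\min}=1$ and the same $\Lambda_{\min},\Lambda_{\max}>0$;*
2. *their graphs differ;*
3. *their observed data have the same law.*

*Consequently, for every $n$, every estimator recovers $S$ with probability at most $1/2$ in one of the two models. In particular, the Claim is false.*

**Theorem 2.** *Assume that $\mathcal G_S^*$ is invertible, that $\gamma^*<1$, and that $|K^*_{ij}|\ge\theta_{\min}$ on $S$. Let*
$$\frac{1+\gamma^*}{1-\gamma^*}\,\eta^*<\liminf_n\lambda_n\le\limsup_n\lambda_n<\mu^*\theta_{\min}-\eta^*. \tag{4}$$
*Then almost surely, for all large $n$, (CVX) has a unique solution, and its component $\hat K$ has the same support and signs as $K^*$.*

**Explanations.**

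(a) *Where the original argument fails.* The outline in [Che11, §4.2.2] asks for the off-support gradient to be smaller than $1$. The optimality condition requires it to be smaller than $\lambda_n$. This is the source of the lower bound in (4), which the Claim lacks.

(b) *Some lower bound is needed even without missing data.* The fully observed model $\Sigma^*=I$ satisfies (C1)–(C4) as displayed. For $n\ge p\ge2$, the quadratic loss vanishes only at $(\Sigma_o^n)^{-1}$, which almost surely is not diagonal. The loss therefore has a positive minimum over diagonal matrices, while $F((\Sigma_o^n)^{-1})=\lambda_n\|(\Sigma_o^n)^{-1}\|_1$. If $\lambda_n>0$ decreases fast enough, recovery fails with probability tending to one. Theorem 1 shows that excluding such sequences does not repair the Claim.

(c) *A repair in the original constants.* Assume (C1) with $\Lambda_{\min}>0$, (C2a) with $\Gamma=\Omega$, and (C3). Assume also (C2b) with its constant replaced by some $\nu<\mu_0$. For $X$ supported on $S$,
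$$\|\mathcal G_S^*X\|_\infty\ge k_S^{-1/2}\|\mathcal G_S^*X\|_F\ge\mu_0\|X\|_F.$$
Hence $\mu^*\ge\mu_0$ and $\gamma^*\le\nu/\mu_0$. By (3), $\eta^*\le\eta_0:=\Lambda_{\max}^2\|H^*K^*H^*\|_F$. Theorem 2 then gives exact recovery for every fixed $\lambda$ with
$$\frac{\mu_0+\nu}{\mu_0-\nu}\,\eta_0<\lambda<\mu_0\theta_{\min}-\eta_0.$$

### 4.2 Proof of Theorem 1

Put $A=\Sigma_o^*$. We construct two models with the same $A$ and different supports, which gives items 2 and 3. Each model will have the following properties.

- **(i)** Condition (C1) holds with $0<\Lambda_{\min}\le\Lambda_{\max}\le1/2$, and $|K^*_{ij}|\ge1$ on $S$.
- **(ii)** $\|H^*\|_2\le1$ and $\|H^*K^*H^*\|_F<1/(3\Lambda_{\max})$.
- **(iii)** For some $c>\sqrt{k_\Gamma k_S}\,\Lambda_{\min}/p^2$, every $X$ supported on $S$ satisfies $\|\mathcal P_\Gamma\mathcal O_AX\|_F^2\ge c\|X\|_F^2$.

These properties imply item 1. Property (i) gives (C1) and (C3). It also gives (C2b), because
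$$\|\mathcal O_A\mathcal P_\Omega\mathcal O_AX\|_\infty\le\Lambda_{\max}^4\|X\|_F\le\tfrac1{16}\|X\|_F.$$
Property (ii) gives (C4) for both meanings of $W^*$. Property (iii) gives (C2a) by Cauchy–Schwarz, since
$$\|\mathcal P_\Gamma\mathcal O_AX\|_F^2=\langle X,\mathcal P_S\mathcal O_A\mathcal P_\Gamma\mathcal O_AX\rangle.$$

An estimator has the same distribution in both models, so its two success probabilities sum to at most one. Thus, in one fixed model, it succeeds with probability at most $1/2$ for infinitely many $n$. The Claim permits the same nonempty range of $\lambda_n$ in both models, so this refutes it. It remains to construct the models.

#### 4.2.1 The Case $\Gamma=\Omega$

Use the two patterns $[p]\setminus\{1\}$ and $[p]\setminus\{3\}$, so that $\Omega^c=\{(1,3),(3,1)\}$. Let
$$\Sigma^*=\tfrac14\,(C_h\oplus I_{p-3}),\qquad C_h=\begin{pmatrix}1&\frac14&h\\ \frac14&1&\frac12\\ h&\frac12&1\end{pmatrix},\qquad h\in\{\tfrac18,\tfrac12\}.$$
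Both models have $A=\frac14(C_0\oplus I_{p-3})$. Direct multiplication shows that
$$C_{1/8}^{-1}=\frac1{15}\begin{pmatrix}16&-4&0\\-4&21&-10\\0&-10&20\end{pmatrix},\qquad C_{1/2}^{-1}=\frac13\begin{pmatrix}4&0&-2\\0&4&-2\\-2&-2&5\end{pmatrix}.$$
These matrices are positive definite by diagonal dominance. Apart from isolated vertices, the two graphs are the paths $1\text{–}2\text{–}3$ and $1\text{–}3\text{–}2$. In both models $k_S=p+4$.

*Property (i).* The eigenvalues of $A$ are $\frac14$ and $\frac14(1\pm\sqrt5/4)$, so we take $\Lambda_{\min}=\frac1{10}$ and $\Lambda_{\max}=\frac12$. The nonzero entries of $K^*$ have absolute values in $[\frac{16}{15},\frac{20}3]$.

*Property (ii).* Here $H^*=\frac h4(E_{13}+E_{31})$, so $\|H^*\|_2\le\frac18$. The matrix $H^*K^*H^*$ has at most four nonzero entries, each of absolute value at most $\frac1{64}\cdot\frac{20}3$. Its Frobenius norm is therefore below $\frac14<\frac23$.

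*Property (iii).* A matrix supported on $S$ is the direct sum of a $3\times3$ block $Y$ and a diagonal matrix. The map $\mathcal P_\Omega\mathcal O_A$ respects this splitting and multiplies the diagonal part by $\frac1{16}$.

Suppose that the map annihilates $Y$. Then $C_0YC_0$ is a combination of $E_{13}$ and $E_{31}$, so
$$Y=y\,uv^{\mathsf T}+z\,vu^{\mathsf T},\qquad u=(12,-4,2)^{\mathsf T},\quad v=(2,-8,15)^{\mathsf T},$$
where $u$ and $v$ are the first and third columns of $11C_0^{-1}$.

- For $h=\frac18$, the constraints $Y_{13}=Y_{31}=0$ read $180y+4z=4y+180z=0$.
- For $h=\frac12$, the constraints $Y_{12}=Y_{21}=0$ read $96y+8z=8y+96z=0$.

In both cases $Y=0$. The map on the block is thus injective, and it does not depend on $p$. So the inequality in (iii) holds with some $c>0$ independent of $p$. The required threshold is at most $\sqrt{p+4}/(10p)$, which is below $c$ for large $p$.

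#### 4.2.2 The Case $\Gamma=\Omega^c$

Let $p=20m$ be large, and put $s=p^{-1/4}/3$. Divide the variables into $m$ clusters, each made of four pentagons. The patterns are pairs: the sides of the pentagons, and all pairs of variables from different clusters. Each variable has $17$ unobserved partners, so $k_{\Omega^c}=17p$.

Choose a perfect matching of the four pentagons in each cluster, and let $M$ be the resulting $4m\times4m$ symmetric permutation matrix. Let $Q$ be the $5\times5$ matrix with all entries $\frac15$. Since $M^2=I$ and $Q^2=Q$, the matrices
$$K^*=s^{-1}\big(I-\tfrac12M\otimes Q\big),\qquad \Sigma^*=s\big(I+\tfrac13I\otimes Q+\tfrac23M\otimes Q\big)$$
are inverse to each other. The eigenvalues of $\Sigma^*$ are $\frac23s$, $s$ and $2s$. The graph joins each vertex to the five vertices of the matched pentagon, so $k_S=6p$.

With $Z$ the adjacency matrix of a pentagon,
$$A=s\,I\otimes L,\qquad L=I+\tfrac1{15}(I+Z).$$
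This does not depend on $M$. Any two different matchings therefore give our two models.

*Property (i).* Since $\|Z\|_2=2$, the spectrum of $L$ lies in $[\frac{14}{15},\frac65]$. Take $\Lambda_{\min}=\frac{14}{15}s$ and $\Lambda_{\max}=\frac65s$. (The Claim requires only $\delta$ to be independent of $p$.) The nonzero entries of $K^*$ have absolute value at least $1/(10s)$. So (i) holds once $s\le\frac1{10}$.

*Property (ii).* The spectral bounds for $\Sigma^*$ and $A$ give $\|H^*\|_2\le\frac{16}{15}s\le1$. Using $s^2\sqrt p=\frac19$, we obtain
$$\|H^*K^*H^*\|_F\le\sqrt p\,\Big(\frac{16s}{15}\Big)^2\frac3{2s}<2s\sqrt p=\frac2{9s}<\frac5{18s}=\frac1{3\Lambda_{\max}}.$$

*Property (iii).* Let $X$ be supported on $S$. The map $\mathcal O_A$ sends each $5\times5$ block $Y$ of $X$ to $s^2LYL$. There are two kinds of nonzero block.

- A block between matched pentagons lies entirely in $\Omega^c$, and $\|LYL\|_F\ge(\frac{14}{15})^2\|Y\|_F$.
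- A block within one pentagon is diagonal. With indices modulo $5$, we have $(LYL)_{i-1,i+1}=Y_{ii}/15^2$, because $i$ is the only index within distance one of both $i-1$ and $i+1$. These five positions are distinct and lie in $\Omega^c$.

Summing squares over the blocks gives the inequality in (iii) with $c=(s/15)^4=45^{-4}/p$. The required threshold is $\sqrt{102}\,\Lambda_{\min}/p<11s/p$. It is below $c$ for large $p$, since $s\to0$. ∎

### 4.3 Proof of Theorem 2

Invertibility of $\mathcal G_S$ is an open condition on $A$, and the quantities in (2) are continuous where it holds. Since $\Sigma_o^n\to\Sigma_o^*$, condition (4) implies the following, almost surely for all large $n$. At $A=\Sigma_o^n$ and $\lambda=\lambda_n>0$, the operator $\mathcal G_S$ is invertible and
$$(1+\gamma)\eta<(1-\gamma)\lambda,\qquad \lambda+\eta<\mu\theta_{\min}. \tag{5}$$
The rest of the proof is deterministic.

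#### 4.3.1 Projection Removes False Edges

Take any $K$, and put $D=K-K^*$ and $V=\mathcal P_{S^c}K$. The operator $\mathcal R$ maps into the matrices supported on $S$ and fixes each of them. Hence
$$\mathcal RK-K^*=\mathcal RD,\qquad \mathcal RK=\mathcal P_SK+\mathcal RV,\qquad \|\mathcal RV\|_1\le\gamma\|V\|_1.$$
Replace $K$ by $\mathcal RK$ in (1). The three terms change as follows.

- The quadratic term does not increase. Indeed, $\mathcal P_S\mathcal G(D-\mathcal RD)=0$, so
$$\langle D,\mathcal GD\rangle-\langle\mathcal RD,\mathcal G\mathcal RD\rangle=\langle D-\mathcal RD,\mathcal G(D-\mathcal RD)\rangle\ge0.$$
- The linear term increases by $\langle B,\mathcal RV-V\rangle\le(1+\gamma)\eta\|V\|_1$.
- The penalty decreases by at least $(1-\gamma)\lambda\|V\|_1$.

Therefore
$$F(\mathcal RK)\le F(K)-\big[(1-\gamma)\lambda-(1+\gamma)\eta\big]\,\|\mathcal P_{S^c}K\|_1, \tag{6}$$
and the bracket is positive by (5).

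On matrices supported on $S$, the function $F$ is strongly convex, so it has a unique minimizer $\hat K$ there. By (6), $\hat K$ is the unique minimizer over all matrices. It is symmetric, because $F(K^{\mathsf T})=F(K)$.

#### 4.3.2 True Edges Survive

The penalty is $\lambda$-Lipschitz in each entry. At a minimizer, each partial derivative of the smooth part of (1) is therefore at most $\lambda$ in absolute value. Applying this to the entries in $S$ gives
$$\|\mathcal G_S(\hat K-K^*)+\mathcal P_SB\|_\infty\le\lambda.$$
By (2) and (5),
$$\|\hat K-K^*\|_\infty\le\frac{\lambda+\eta}{\mu}<\theta_{\min}.$$
Thus every entry of $\hat K$ on $S$ is nonzero and has the correct sign. ∎

## 5 Numerical Example

We check that Theorem 2 applies in every dimension, even when most pairs are unobserved. Let $p\ge3$ and $\Sigma^*_{ij}=t^{|i-j|}$ with $0<t\le\frac1{25}$. Observe only the $p-1$ pairs $\{i,i+1\}$.

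The matrix $K^*$ is tridiagonal. Its entries next to the diagonal equal $-t/(1-t^2)$, and its diagonal entries lie between $1$ and $(1+t^2)/(1-t^2)$. So $\Omega=S$, and we may take $\theta_{\min}=t$.

The absolute row sums of $\Sigma_o^*-I$ are at most $2t$. Hence
$$\|\mathcal G^*-\mathcal P_S\|_{\infty\to\infty}\le(1+2t)^4-1<\tfrac25.$$
A Neumann series shows that $\mathcal G_S^*$ is invertible, with $\mu^*\ge\frac35$ and $\gamma^*\le\frac23$. The absolute row sums of $H^*$ are at most $2t^2/(1-t)$, so (3) gives
$$\eta^*\le(1+2t)^2\Big(\frac{2t^2}{1-t}\Big)^2\frac{1+t^2}{1-t^2}\le6t^4.$$

Condition (4) therefore holds for every fixed $\lambda$ with $30t^4<\lambda<\frac35t-6t^4$. For $t=0.04$, any fixed $\lambda\in[0.0001,\,0.023]$ recovers the chain for all large $n$, almost surely, whatever the value of $p$.

## 6 Concluding Remarks

The conditions of [Che11] do not determine the graph from the observed data, so any valid recovery theorem must change them. The program itself succeeds when the usual Lasso incoherence condition holds and the regularization lies between the bias and the weakest signal, as in (4). Inequality (6) then gives both uniqueness and the absence of false edges.

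Theorem 2 is a sufficient condition only. Like the original statement, it gives no explicit sample size.

## References

[Che11] Y. Chen. Model selection in Gaussian graphical models from high-dimensional missing data. Manuscript, June 3, 2011.

[CPW12] V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Latent variable graphical model selection via convex optimization. *Annals of Statistics* 40, 2012.

[GB09] S. A. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* 3, 2009. arXiv:0910.0722.

[KTS26] N. Keret, A. Taeb and A. Shojaie. Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729, 2026.

[KX12] M. Kolar and E. P. Xing. Estimating sparse precision matrices from data with missing values. *International Conference on Machine Learning*, 2012.

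[SB12] N. Städler and P. Bühlmann. Missing values: sparse inverse covariance estimation and an extension to sparse regression. *Statistics and Computing* 22, 2012.

[Tro04] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* 50, 2004.

[Tro06] J. A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory* 52, 2006. Corrigendum, 2009.

[VDA19] G. Vinci, G. Dasarathy and G. I. Allen. Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

[Wai09] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2009.

[ZY06] P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2006.
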